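\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{Ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\RI}{\mathrm{RI}}
\newcommand{\eps}{\varepsilon}

\title{The Risk Inflation of Focused Model Averaging\\ with Orthogonalized Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how closely any estimator of a focused parameter can match the smallest correct one of $2^k$ sub-models. The setting is a normal linear model with known variance, a linear focus, and $k$ semi-orthogonalized auxiliary regressors. For every focus we give the smallest possible worst-case risk ratio in closed form, up to absolute constants. A weighted-average least squares estimator with $k$ explicit weights attains this order, so enumerating the sub-models cannot improve it. Under a many-regressor condition we also find the exact constant. When each auxiliary regressor adds as much variance as the narrow model has, the optimal ratio is asymptotic to $c_0\sqrt{k\log k}$ with $c_0\approx0.805$, whereas plug-in weights and weights from a fixed prior give a ratio of order at least $k$. More generally, we characterize up to constants which risk benchmarks are attainable, among monotone benchmarks whose level sets are given by a bounded number of matroid and budget constraints.
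\end{abstract}

\section{Introduction}

A researcher who wants one regression coefficient rarely knows which controls are needed. Including all of them can be imprecise, and omitting some can cause bias. Focused methods address this by selecting or averaging sub-models according to an estimate of the mean squared error of the parameter of interest \citep{ch03,liu15}. With $k$ auxiliary regressors there are $2^k$ sub-models to examine. \citet{yin26} avoids this cost by applying the semi-orthogonalization of \citet{mpp10}. The resulting focused weighted-average least squares (FWALS) estimator has only $k$ weights, and is offered as a tractable but sub-optimal substitute for the full average.

This raises two questions. How well can any procedure do for the focus, compared with someone who knows the correct sub-model? And can $k$ easily computed weights do that well?

For global fit the answer is classical. The smallest worst-case ratio to the risk of the correct sub-model, called the risk inflation, is about $2\log k$ in orthogonal designs, and thresholding attains it \citep{fg94,dj94}. This paper gives the answer for a focused parameter, assuming normal errors with known variance, a linear focus, and sub-models formed from the semi-orthogonalized regressors.

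Several parts of the problem have been studied. \citet{bickel84} and \citet{aks25} analyze the trade-off between a restricted and an unrestricted estimator, the latter through a risk ratio of the same kind. The general results of \citet{cl04} and \citet{jn18} for unions of convex sets lose a factor logarithmic in the number of sets. Here that factor is of order $k$. For the sum of a sparse normal mean, \citet{cct17} and \citet{cctv18} obtain the minimax and adaptive rates. The order $\sqrt{k\log k}$ in our equal-loading example can be read from their adaptive rate.

The closest work is \citet{xh25}. They find the minimax rate under sparsity for arbitrary loadings and a class of noise distributions, and show that their adaptive rate cannot be improved under a condition on the loadings. Their benchmark depends on a sub-model only through its size. The benchmark of focused model choice is the variance of that particular sub-model, which depends on which regressors it contains. The two lead to different rules. Their thresholds on the $t$-ratios are larger for smaller loadings, while ours are proportional to the loadings.

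We make three contributions. First, Theorem~\ref{thm:general} treats every monotone benchmark whose level sets are described by a bounded number of matroid and budget constraints. It decides, up to constants and for every focus, whether any estimator can meet the benchmark. If one can, an estimator with $k$ regressor-wise weights also meets it up to a constant. Second, Theorem~\ref{thm:order} gives the focused risk inflation in closed form, up to absolute constants, together with an oracle inequality valid at every parameter value. Third, Theorem~\ref{thm:exact} gives the exact asymptotic value under a many-regressor condition.

The proofs use several known ideas. We combine estimators across scales as in \citet{lepski90} and use the constrained risk inequality of \citet{bl96}. Our priors have independent coordinates with unequal inclusion probabilities, as in \citet{is03}, \citet{cms24} and \citet{xh25}. We obtain these probabilities from the optimality conditions for the thresholds, and then move the prior onto the admissible sub-models by contention resolution \citep{bkns12,cvz14}.

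Section~\ref{sec:model} sets up the model and Section~\ref{sec:est} defines the estimator. Section~\ref{sec:risk} states the results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:conc} concludes. Proofs are in the appendices.

\section{Model Specification}\label{sec:model}

Consider $y=X_1\beta_1+X_2\beta_2+\epsilon$ with $N$ observations, core regressors $X_1$, and $k$ auxiliary regressors $X_2$.

\begin{Ass}[Normal linear model]\label{ass:normal}
The matrix $[X_1\;X_2]$ is fixed and has full column rank, $\epsilon\sim\mathrm N(0,\sigma^2I_N)$ with $\sigma$ known, and the focus is $\mu=d^\top\beta_1$ for a known $d\ne0$.
\end{Ass}

Let $M_1=I_N-X_1(X_1^\top X_1)^{-1}X_1^\top$. Let $\Lambda$ be the positive diagonal matrix for which $P=\Lambda X_2^\top M_1X_2\Lambda/N$ has unit diagonal. The semi-orthogonalized regressors are $X_2^*=X_2\Lambda P^{-1/2}$, with coefficients $\beta_2^*=P^{1/2}\Lambda^{-1}\beta_2$. Define
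\begin{align*}
U&=d^\top(X_1^\top X_1)^{-1}X_1^\top y,&
Z&=\frac{X_2^{*\top}M_1y}{\sigma\sqrt N},\qquad \theta=\frac{\sqrt N\beta_2^*}{\sigma},\\
\tau^2&=\sigma^2d^\top(X_1^\top X_1)^{-1}d,&
v&=\frac{\sigma}{\sqrt N}X_2^{*\top}X_1(X_1^\top X_1)^{-1}d .
\end{align*}
The narrow estimator $U$ and the $t$-ratios $Z$ are independent, and
\[
U\sim\mathrm N(\mu+L,\tau^2),\qquad L=v^\top\theta,\qquad Z=\theta+\xi,\quad \xi\sim\mathrm N(0,I_k).
\]
We call the $v_j$ the loadings. A regressor with zero loading can be given weight zero in the upper bounds and coefficient zero in the lower bounds. After dropping such regressors, changing signs and reordering, we take $v_1\ge\dots\ge v_k>0$.

The weighted-average least squares (WALS) estimator of the focus is
\begin{equation}\label{eq:wals}
\hat\mu(w)=U-\sum_{j=1}^kw_jv_jZ_j,\qquad w\in[0,1]^k .
\end{equation}
For fixed weights its mean squared error is
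\begin{equation}\label{eq:mse}
\mathrm{MSE}(w)=\tau^2+\sum_jw_j^2v_j^2+\Big(\sum_j(1-w_j)v_j\theta_j\Big)^2 .
\end{equation}
Least squares in the sub-model $S\subseteq\{1,\dots,k\}$ corresponds to $w=1_S$ and has variance $\tau^2+\|v_S\|^2$. The smallest correct sub-model is $S(\theta)=\{j:\theta_j\ne0\}$.

A \emph{benchmark} is a function $r$ from sub-models to $(0,\infty]$ that is nondecreasing under inclusion and has $r_0=r(\emptyset)<\infty$. The value $\infty$ marks a sub-model that is ruled out in advance. The \emph{risk inflation} of $r$ is
\[
\RI(r)=\inf_{\hat\mu}\ \sup_{\beta:\,r(S(\theta))<\infty}\ \frac{\E(\hat\mu-\mu)^2}{r(S(\theta))}.
\]
The infimum is over all estimators, including every data-driven average of the $2^k$ sub-models. The signs and sizes of the nonzero coefficients are unrestricted. We write simply $\RI$ for the \emph{variance benchmark} $r(S)=\tau^2+\|v_S\|^2$.

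\section{Rate-Optimal Averaging Estimator}\label{sec:est}

\subsection{Thresholded Focused WALS}

Let $\psi_\lambda(z)=\max\{-\lambda,\min\{z,\lambda\}\}$, and let $\eta_\lambda(z)=z-\psi_\lambda(z)$ be soft thresholding. Put $q(\lambda)=\E(|\xi_1|-\lambda)_+^2$. For a family $\F$ of sub-models and thresholds $\lambda\in[0,\infty]^k$, define
\[
b_\F(\lambda)=\max_{S\in\F}\sum_{j\in S}v_j\lambda_j,\qquad
s(\lambda)^2=\sum_jv_j^2q(\lambda_j),\qquad
m_\F=\max_{S\in\F}\|v_S\| .
\]
The first quantity bounds the bias of $\sum_jv_j\eta_{\lambda_j}(Z_j)$ over $\F$. The second is its variance in the narrow model. For $\ell\ge1$ let
\begin{equation}\label{eq:Phi}
\Phi(\F,\ell)=\min_\lambda\Big\{b_\F(\lambda)+\sqrt\ell\,s(\lambda)+\sqrt\ell\,m_\F\Big\}.
\end{equation}
This is a convex program in $k$ variables, since $s$ is the $L^2$ norm of nonnegative convex functions of $\lambda$.

Given a benchmark, let $\F_l=\{S:r(S)\le4^lr_0\}$ for $l\ge0$. Let $n$ be the first level that contains every $S$ with $r(S)<\infty$. Call $A>0$ \emph{feasible} if
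\[
\Phi(\F_l,l+1)\le R_l:=\sqrt{A\,4^lr_0}\qquad(0\le l\le n).
\]
For a feasible $A$, choose $\lambda^{(l)}$ at which the objective in \eqref{eq:Phi} is at most $R_l$, and put
\[
F_l(z)=\sum_jv_j\,\eta_{\lambda^{(l)}_j+t_lv_j}(z_j),\qquad t_l=\frac{l+1}{R_l}.
\]
Start from $T_{-1}=0$. For $l=0,\dots,n$, let $T_l$ be the point nearest to $T_{l-1}$ in the interval
\[
I_l=[F_l(Z)-5R_l,\ F_l(Z)+5R_l].
\]
The \emph{thresholded focused WALS estimator} is $\hat\mu_A=U-T_n$. It starts at the narrow model and, at each level, moves only as far as is needed to agree with an estimator designed for that level.

\begin{Remark}
Each $T_l$ lies between $T_{l-1}$ and $F_l(Z)$. Hence $T_n$ is a convex combination of $0,F_0(Z),\dots,F_n(Z)$, and $\hat\mu_A$ has the form \eqref{eq:wals} with data-driven weights in $[0,1]^k$.
\end{Remark}

\section{The Risk of Thresholded Focused WALS}\label{sec:risk}

\subsection{Attainable Benchmarks}

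A \emph{budget constraint} is a family $\{S:\sum_{j\in S}c_j\le1\}$ with $c_j\in[0,\infty]$. A \emph{matroid constraint} is the family of independent sets of a matroid. Examples of the latter are a limit on the number of regressors, and simultaneous limits within groups that are disjoint or nested.

\begin{Ass}[Structured level sets]\label{ass:levels}
Each $\F_l$ is the intersection of at most $h\ge1$ matroid or budget constraints.
\end{Ass}

\begin{thm}\label{thm:general}
Suppose Assumption~\ref{ass:normal} holds, and let $r$ be a benchmark.

(i) For every feasible $A$, every $\beta$, and every $S$ with $r(S)<\infty$,
\[
\E(\hat\mu_A-\mu)^2\le\tau^2+\Big(21\sqrt{A\,r(S)}+\sum_{j\notin S}v_j|\theta_j|\Big)^2 .
\]

(ii) If Assumption~\ref{ass:levels} also holds, then
\[
\frac{\Psi(r)}{(240h)^2}\le\RI(r)\le442\,\Psi(r),\qquad
\Psi(r)=\max\Big\{\frac{\tau^2}{r_0},\ \max_{0\le l\le n}\frac{\Phi(\F_l,l+1)^2}{4^lr_0}\Big\},
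\]
and $\hat\mu_A$ with $A=\Psi(r)$ achieves the upper bound.
\end{thm}

Two cases are worth noting. First, let $r=1$ on a matroid $\F$ and $r=\infty$ elsewhere. Then the minimax risk over the restricted candidate set $\F$ is of order $\tau^2+\Phi(\F,1)^2$, for every focus. This bears on the restricted candidate sets that \citet[Remark~2]{yin26} leaves for later study. Second, let $r$ be any nondecreasing function of $|S|$. The theorem then decides, up to constants, whether that function is an attainable adaptive rate under sparsity. No condition on the loadings is needed.

\subsection{The Focused Risk Inflation}

The level sets of the variance benchmark are single budget constraints, and the program can be evaluated. Put
\[
W_j=\sum_{i\ge j}v_i^2,\qquad W=W_1,\qquad D_j=v_j\sqrt{W_j},
\]
and
\begin{equation}\label{eq:K}
K=\log\Big(e+\frac W{\tau^2}\Big)+\max_j\ \frac{W_j}{\tau^2+D_j}\sqrt{\log\Big(e+\frac{D_j}{\tau^2}\Big)} .
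\end{equation}

\begin{thm}\label{thm:order}
There are absolute constants $c,C>0$ such that, under Assumption~\ref{ass:normal},
\[
cK\le\RI\le CK .
\]
For the variance benchmark, $A=81K$ is feasible with the thresholds $\lambda_j^{(l)}=2^{-l}\sqrt K\,v_j/\tau$. The resulting estimator satisfies, for every $\beta$,
\begin{equation}\label{eq:oracle}
\E(\hat\mu_A-\mu)^2\le C\min_{w\in[0,1]^k}\Big\{K\Big(\tau^2+\sum_jw_j^2v_j^2\Big)+\Big(\sum_j(1-w_j)v_j|\theta_j|\Big)^2\Big\}.
\end{equation}
\end{thm}

Given $(U,Z,v,\tau)$, the estimator takes $O(k\log k+k\log(e+W/\tau^2))$ operations. The first term of $K$ is the price of choosing between the narrow and the full model. The second is the price of having many regressors of comparable importance, since $W_j/D_j$ is the square root of the effective number $W_j/v_j^2$ of regressors at or below rank $j$. Taking $w=1_{S(\theta)}$ shows that no estimator satisfies \eqref{eq:oracle} with a factor of smaller order than $K$.

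\begin{Remark}
Suppose sub-models are formed from the original regressors, and the eigenvalues of $P$ lie in $[1/\varrho,\varrho]$. Define $v$ and $\theta$ from $X_2\Lambda$ in place of $X_2^*$. The estimate of $\theta$ is then $\mathrm N(\theta,P^{-1})$, and sub-model $S$ has variance $\tau^2+v_S^\top(P_{SS})^{-1}v_S$. This is within a factor $\varrho$ of $\tau^2+\|v_S\|^2$. By adding independent noise, the experiment lies between the orthogonal experiments with all variances multiplied by $1/\varrho$ and by $\varrho$. Its risk inflation therefore lies between $cK/\varrho^2$ and $C\varrho^2K$.
\end{Remark}

\subsection{The Exact Constant}

Let $K_0$ be the quantity \eqref{eq:K} without the square-root factor:
\[
K_0=\log(e+W/\tau^2)+\max_jW_j/(\tau^2+D_j).
\]

\begin{Ass}[Many regressors]\label{ass:many}
Along a sequence of problems $(k,v,\tau)$, we have $K/K_0\to\infty$.
\end{Ass}

Define $\ell(B)=\log(eB/\tau^2)$ and
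\[
\omega(\lambda)=\sup_{u>0}\frac{(u-\lambda)_+^2}{e^{u^2}-1},\qquad
\Omega(\alpha)=\sum_jv_j^2\,\omega(\alpha v_j),
\]
\begin{equation}\label{eq:Kstar}
K^*=\sup_{B\ge\tau^2}\ \frac1B\,\min_{\alpha\ge0}\Big\{\alpha B+\sqrt{2\ell(B)\,\Omega(\alpha)}\Big\}^2 .
\end{equation}

\begin{thm}\label{thm:exact}
Under Assumptions~\ref{ass:normal} and~\ref{ass:many}, $\RI/K^*\to1$. The value is attained asymptotically by estimators of the form \eqref{eq:wals} with data-driven weights in $[0,1]^k$.
\end{thm}

The estimators in this theorem are built in Appendix~B. They again use thresholds proportional to the loadings, but choose the level by more efficient tests.

\subsection{Comparison with Plug-in and Bayesian Weights}

Inequality \eqref{eq:oracle} adds the omitted-variable biases in absolute value. The criterion \eqref{eq:mse}, which FWALS estimates, lets them cancel. Relative to that stronger oracle, nothing improves on the full model in the worst case.

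\begin{prop}\label{prop:cancel}
Under Assumption~\ref{ass:normal}, if at least two loadings are nonzero, then
\[
\inf_{\hat\mu}\sup_\beta\frac{\E(\hat\mu-\mu)^2}{\min_{w\in[0,1]^k}\mathrm{MSE}(w)}=1+\frac W{\tau^2},
\]
and full-model least squares attains this value.
\end{prop}

The existing choices of weights can be far from the optimum in Theorem~\ref{thm:order}. Take $v_j=\tau=1$ and $\theta=0$, so that the benchmark equals one. WALS with a fixed nondegenerate symmetric prior and posterior mean $m$ has risk $1+k\,\E m(\xi_1)^2$.

FWALS minimizes the unbiased estimate of \eqref{eq:mse}. Up to a constant, this is
\[
\Big(\sum_j(1-w_j)Z_j\Big)^2+2\sum_jw_j .
\]
With probability tending to one, the first term can be made zero using only regressors for which $|Z_j|\ge1$ and $Z_j$ has the sign of $\sum_iZ_i$. Such weights have $\sum_jw_j\le|\sum_iZ_i|$. At the minimizer, the first term is therefore $O_P(\sqrt k)$. Thus FWALS is within $O_P(k^{1/4})$ of full-model least squares, and its risk is at least $(1-o(1))k$. Both methods have inflation of order at least $k$ here, while the optimal order is $\sqrt{k\log k}$.

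\section{Examples}\label{sec:ex}

\subsection{Equal Loadings}

Let $v_j=\tau=1$ and $k\to\infty$. Then $K\asymp\sqrt{k\log k}$ and $K_0\asymp\sqrt k$, so Theorem~\ref{thm:exact} applies. Let $u>0$ solve $e^{u^2}-1=2k\ell(B)/B^2$. By the definition of $\omega$, the expression in braces in \eqref{eq:Kstar} is at least $uB$. Equality holds at the $\alpha$ for which $u$ attains $\omega(\alpha)$; see \eqref{eq:u}. Hence
\[
K^*=\sup_{B\ge1}B\log\Big(1+\frac{2k\log(eB)}{B^2}\Big).
\]
Let $c_0=\max_{x>0}x/\sqrt{e^x-1}=0.8047\ldots$, attained at $x_0$. For $B\le\sqrt k\log k$ the last expression is at most $c_0\sqrt{2k\log(eB)}\le(c_0+o(1))\sqrt{k\log k}$. For larger $B$ it is $O(\sqrt k)$. The choice $B^2=k\log k/(e^{x_0}-1)$ gives a matching lower bound. Therefore
\[
\RI\sim c_0\sqrt{k\log k}.
\]
This is the focused counterpart of the value $2\log k$ for global fit.

\subsection{Decaying Loadings}

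If $v_j^2=2^{-j}$, then $W_j/D_j\le\sqrt2$ and $\RI\asymp\log(e+\tau^{-2})$ for every $k$. Up to a constant, $2^k$ sub-models cost no more than two.

Now let $v_j=j^{-a}$ with $a>1/2$, and suppose $\tau\le1$ and $k\ge2\tau^{-4/(4a-1)}$. The order of the maximum in \eqref{eq:K} is attained where $D_j\asymp\tau^2$. This gives $\RI\asymp\tau^{-2/(4a-1)}$, with constants depending on $a$. The full model has inflation of order $\tau^{-2}$.

\section{Concluding Remarks}\label{sec:conc}

In the normal model with semi-orthogonalized regressors, the cost of not knowing the correct sub-model is the explicit quantity $K$, up to absolute constants. An estimator with $k$ weights attains it. In this sense the computational reduction behind FWALS loses nothing, provided the weights are chosen appropriately.

The results have limits. They assume normal homoskedastic errors with known variance and a linear focus. For sub-models in the original regressors, our constants deteriorate with the conditioning of the design. We do not prove optimality for candidate sets outside Assumption~\ref{ass:levels}, or find the exact constant outside Assumption~\ref{ass:many}. The numerical constants in Theorems~\ref{thm:general} and~\ref{thm:order} are large and are not intended as practical tuning values.

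\section*{Appendix A}

Write $\phi$ for the standard normal density. Since $\phi(x+\lambda)\le\phi(x)e^{-\lambda^2/2}$ for $x,\lambda\ge0$, both $q(\lambda)$ and $\Prob(|\xi_1|>\lambda)$ are at most $e^{-\lambda^2/2}$.

Whenever we put a prior on $\theta$, we take $\beta_1=-(X_1^\top X_1)^{-1}X_1^\top X_2^*\beta_2^*$. Then $\mu=-L$, and the likelihood ratio against $\beta=0$ is $\exp(\theta^\top Z-\|\theta\|^2/2)$. Under $\beta=0$, the mixture likelihood ratio has second moment $\E e^{\theta^\top\theta'}$, where $\theta$ and $\theta'$ are independent draws from the prior.

\begin{lem}\label{lem:soft}
(a) If $F(z)=\sum_jv_j\eta_{\lambda_j}(z_j)$, then
\[
|F(Z)-L-F(\xi)|\le\sum_jv_j\min\{|\theta_j|,2\lambda_j\}.
\]
(b) Let $t>0$, and let $Y_j$ be odd functions of $\xi_j$ with $|Y_j|\le v_j(|\xi_j|-\lambda_j-tv_j)_+$. Then
\[
\E\exp\Big(\pm t\sum_jY_j\Big)\le\exp\big(t^2s(\lambda)^2/2\big).
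\]
\end{lem}

\begin{proof}
The difference in (a) equals $-\sum_jv_j\{\psi_{\lambda_j}(\theta_j+\xi_j)-\psi_{\lambda_j}(\xi_j)\}$, which gives the bound. For (b), put $a=tv_j$. For $x\ge0$ we have $\cosh(ax)-1\le a^2x^2e^{ax}/2$ and $\phi(x+\lambda_j+a)\le e^{-ax}\phi(x+\lambda_j)$. Hence
\[
\E e^{\pm tY_j}-1\le2\int_0^\infty\{\cosh(ax)-1\}\phi(x+\lambda_j+a)\,dx\le\frac{a^2}2q(\lambda_j).
\]
Multiply over $j$ and use $1+x\le e^x$.
\end{proof}

The next lemma is a standard contention resolution bound. We include its proof for completeness.

\begin{lem}\label{lem:round}
Let $\F$ be an intersection of $h$ matroid or budget constraints, and let $p$ lie in the convex hull of $\{1_S:S\in\F\}$. Let $J$ contain each $j$ independently with probability $p_j$. Then, for all $a_j\ge0$,
\[
\E\max_{S\in\F,\,S\subseteq J}\ \sum_{j\in S}a_j\ge\frac1{8h}\sum_jp_ja_j .
\]
\end{lem}

\begin{proof}
Keep each element of $J$ independently with probability $\gamma=1/(4h)$, and call the result $J'$. Each constraint marks some elements of $J'$.

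A budget constraint marks $j$ if the other elements of $J'$ have total cost above $1/2$. Given $j\in J'$, this has probability at most $2\gamma$ by Markov's inequality. If two elements are unmarked, all of $J'$ has cost at most one. A single unmarked element is feasible because $p_j>0$.

For a matroid, order the elements by decreasing $a_j$, and mark $j$ if it is spanned by earlier elements of $J'$. The unmarked elements are independent. The sum of $p_j$ over any set is at most its rank. So the expected number of marks in an initial segment $T$ is at most
\[
\gamma\,\E\sum_{j\in\mathrm{span}(J'\cap T)}p_j\le\gamma\,\E|J'\cap T|=\gamma^2\sum_{j\in T}p_j .
\]
Summation by parts bounds the expected marked weight by $\gamma^2\sum_jp_ja_j$.

The elements marked by no constraint form a member of $\F$. Their expected weight is at least $\gamma(1-2h\gamma)\sum_jp_ja_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
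\emph{Upper bound.} Write $\ell=l+1$. Feasibility gives $\sqrt\ell\,s(\lambda^{(l)})\le R_l$, so $\E e^{\pm t_lF_l(\xi)}\le e^{\ell/2}$ by Lemma~\ref{lem:soft}(b). Therefore $\Prob(|F_l(\xi)|>3R_l+x)\le2e^{-5\ell/2-t_lx}$ for $x\ge0$. The variable $\Delta=\max_l(|F_l(\xi)|-3R_l)_+$ thus satisfies
\[
\E\Delta^2\le\sum_{l\ge0}4e^{-5(l+1)/2}A4^lr_0\le Ar_0 .
\]
Let $i$ be the first level containing $S$, so that $R_i\le2\sqrt{Ar(S)}$. For $l\ge i$,
\[
\sum_{j\in S}v_j(\lambda_j^{(l)}+t_lv_j)\le b_{\F_l}(\lambda^{(l)})+\frac{\ell m_{\F_l}^2}{R_l}\le b_{\F_l}(\lambda^{(l)})+\sqrt\ell\,m_{\F_l}\le R_l .
\]
Put $e_S=\sum_{j\notin S}v_j|\theta_j|$. By Lemma~\ref{lem:soft}(a), the distance from $L$ to $I_l$ is at most $e_S+\Delta$ for every $l\ge i$. In particular $|T_i-L|\le10R_i+e_S+\Delta$. Projection onto an interval gives $|T_l-L|\le\max\{|T_{l-1}-L|,\operatorname{dist}(L,I_l)\}$, so the same bound holds for $T_n$. By independence of $U$ and $Z$, the risk equals $\tau^2+\E(T_n-L)^2$. This proves (i). The upper bound in (ii) follows by taking $S=S(\theta)$ and $A=\Psi(r)$.

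\emph{Lower bound.} Suppose $\E(\hat\mu-\mu)^2\le Ar(S(\theta))$ for all $\beta$. The minimax risk in the narrow model is $\tau^2$, so $A\ge\tau^2/r_0$. Fix any $l\ge0$, and write $\F=\F_l$ and $\ell=l+1$. Consider a prior with $S(\theta)\in\F$ and $\E e^{\theta^\top\theta'}\le e^{\ell/2}$. Under the mixture, the Cauchy--Schwarz inequality gives $|\E\hat\mu|\le(e^{\ell/2}Ar_0)^{1/2}$ and $|\E\hat\mu+\E L|\le(A4^lr_0)^{1/2}$. Hence
\begin{equation}\label{eq:cri}
\E L\le3\sqrt{A4^lr_0}.
\end{equation}
We apply this to two priors. We may assume $\F\ne\{\emptyset\}$, since otherwise $\Phi(\F,\ell)=0$.

The first prior is the point mass at $\sqrt{\ell/2}\,v_S/\|v_S\|$, where $S$ attains $m_\F$. It has $L=\sqrt{\ell/2}\,m_\F$.

For the second, set $\lambda_j=\infty$ for regressors in no member of $\F$ and discard them. The program \eqref{eq:Phi} then has a finite minimizer $\lambda$. Write $b=b_\F(\lambda)$, $s=s(\lambda)>0$, and $q_1(x)=-q'(x)/2=\E(|\xi_1|-x)_+$. The optimality conditions give a vector $p$ in the convex hull of $\{1_S:S\in\F\}$ such that
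\[
\sum_jp_jv_j\lambda_j=b,\qquad p_j\ge\frac{\sqrt\ell}s\,v_jq_1(\lambda_j),
\]
with equality in the second relation when $\lambda_j>0$. Since $\F$ is closed under taking subsets, we may lower the other $p_j$ until equality holds for all $j$.

Put $u_j=(1+\lambda_j)/4$. Draw $J$ as in Lemma~\ref{lem:round}, and let $S\subseteq J$ maximize $\sum_{j\in S}v_ju_j$ over $\F$. Set $\theta_j=u_j1\{j\in S\}$. By Cauchy--Schwarz, $q_1(x)^2\le q(x)e^{-x^2/2}$. By convexity, $e^{u_j^2}-1\le e^{4u_j^2}/4\le e^{(1+\lambda_j^2)/2}/4$. Since $0\le\theta_j\le u_j1\{j\in J\}$,
\[
\log\E e^{\theta^\top\theta'}\le\sum_jp_j^2(e^{u_j^2}-1)\le\frac{\sqrt e}4\,\frac\ell{s^2}\sum_jv_j^2q(\lambda_j)\le\frac\ell2 .
\]
The ratio $q(x)/q_1(x)$ is the mean of the density proportional to $z\phi(z)e^{-xz}$ on $z>0$. It decreases in $x$ from $\sqrt{\pi/2}<2$. Lemma~\ref{lem:round} therefore gives
\[
\E L\ge\frac1{32h}\Big(b+\frac{\sqrt\ell}s\sum_jv_j^2q_1(\lambda_j)\Big)\ge\frac{b+\sqrt\ell\,s}{64h}.
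\]
Applying \eqref{eq:cri} to both priors yields
\begin{equation}\label{eq:low}
\Phi(\F_l,l+1)\le3(\sqrt2+64h)\sqrt{A4^lr_0}\le240h\sqrt{A4^lr_0}\qquad\text{for every }l\ge0 .
\end{equation}
This proves (ii).
\end{proof}

\begin{lem}\label{lem:tail}
For $B\ge\tau^2$ and $a>0$,
\[
\sum_jv_j^2e^{-av_j^2}\le\min\Big\{\frac{4K_0B+12K^2/a}{\ell(B)},\ \ 2K_0\tau^2+\frac{K_0^2}a\Big\}.
\]
\end{lem}

\begin{proof}
Let $V(x)=\sum_{v_j^2\le x}v_j^2$. If $V(x)>0$, it equals $W_j$ for some $j$ with $D_j\le\sqrt{xW_j}$. From $W_j\le K_0(\tau^2+\sqrt{xW_j})$ we get $V(x)\le2K_0\tau^2+K_0^2x$.

If $D_j\le\tau\sqrt B$, then $W_j\le2K_0\tau\sqrt B$. Since $\ell(B)\le2\sqrt B/\tau$, this gives $\ell(B)W_j\le4K_0B$. Otherwise $D_j>\tau^2$ and $\log(e+D_j/\tau^2)\ge\ell(B)/3$. Then \eqref{eq:K} gives $W_j\sqrt{\ell(B)/3}\le2K\sqrt{xW_j}$. In both cases $\ell(B)V(x)\le4K_0B+12K^2x$. The sum in the lemma equals $\int_0^\infty V(x)ae^{-ax}dx$, and both bounds follow.
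\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
\emph{Upper bound.} Fix $l\le n$ and put $B=4^l\tau^2$. Then $l+1\le\ell(B)$ and $l+1\le3K$. The stated thresholds are $\lambda_j=\sqrt{K/B}\,v_j$. They give $b_{\F_l}(\lambda)\le\sqrt{KB}$. Lemma~\ref{lem:tail} with $a=K/(2B)$ gives $(l+1)s(\lambda)^2\le28KB$. Also $(l+1)m_{\F_l}^2\le3KB$. Since $1+\sqrt{28}+\sqrt3<9$, the value $A=81K$ is feasible.

Given $w$, apply Theorem~\ref{thm:general}(i) with $S=\{j:w_j\ge1/2\}$. For this set, $\|v_S\|^2\le4\sum_jw_j^2v_j^2$ and $e_S\le2\sum_j(1-w_j)v_j|\theta_j|$. This proves \eqref{eq:oracle}, and $w=1_{S(\theta)}$ gives $\RI\le CK$.

\emph{Lower bound.} Here $\gtrsim$ hides absolute constants. We have $\RI\ge1$, and \eqref{eq:low} with $h=1$ gives $\RI\gtrsim\Phi(\F_l,l+1)^2/(4^l\tau^2)$ for every $l\ge0$. At $l=n$ we have $\Phi^2\ge(n+1)W$ and $\tau^2+W\le4^n\tau^2\le4(\tau^2+W)$. Treating $W\le\tau^2$ and $W>\tau^2$ separately gives $\RI\gtrsim\log(e+W/\tau^2)$.

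Now fix $j$ and put $g=\log(e+D_j/\tau^2)$. Let $l$ be the smallest level with $B':=(4^l-1)\tau^2\ge D_j\sqrt g$. Then $l+1\ge g/2$ and $4^l\tau^2\le4\sqrt g\,(\tau^2+D_j)$. It suffices to show that $\Phi(\F_l,l+1)^2\gtrsim gW_j$.

Given $\lambda$, let $J=\{i\ge j:\lambda_i\ge1\}$. If $\|v_J\|^2\le W_j/2$, then $s(\lambda)^2\ge q(1)W_j/2$. If $\|v_J\|^2>W_j/2$ and $J\in\F_l$, then $m_{\F_l}^2\ge W_j/2$. In the remaining case $\|v_J\|^2>B'$, while $v_i^2\le D_j\le B'$ for each $i\in J$. So some $S\subseteq J$ has $B'/2\le\|v_S\|^2\le B'$, and
\[
b_{\F_l}(\lambda)\ge\sum_{i\in S}v_i\ge\frac{B'}{2v_j}\ge\frac{\sqrt{gW_j}}2 .
\]
Each case gives the required bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cancel}]
The full model has risk $\tau^2+W$, and $\mathrm{MSE}(w)\ge\tau^2$. For the converse, take a ball of fixed radius in the parameter space, centered at a point with $\theta=(M/v_1,-M/v_2,0,\dots,0)$. On this ball $L$ is bounded uniformly in $M$. A single weight $w_1$ or $w_2$ of size $O(1/M)$ therefore removes the bias. So $\min_w\mathrm{MSE}(w)\to\tau^2$ uniformly on the ball as $M\to\infty$. The minimax risk over the ball does not depend on its center, and tends to $\tau^2+W$ as the radius grows.
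\end{proof}

\section*{Appendix B}

This appendix proves Theorem~\ref{thm:exact}. We first record some facts about $\omega$. It is continuous and nonincreasing, and $\omega(0)=1$. Also $\omega(\lambda)\le e^{-\lambda^2}$, because $e^{u^2}-1\ge e^{\lambda^2}(u-\lambda)^2$ for $u\ge\lambda$. For $\lambda>0$ the supremum is attained at the solution $u=u(\lambda)\in(\lambda,\lambda+1]$ of
\begin{equation}\label{eq:u}
\lambda=u-\frac{1-e^{-u^2}}u .
\end{equation}
The right side increases smoothly from $0$ to $\infty$, so the solution is unique. Put
\[
a(\lambda)=\frac{u-\lambda}{e^{u^2}-1}=\frac{e^{-u^2}}u=-\frac{\omega'(\lambda)}2,\qquad
g_\lambda(z)=a(\lambda)\big(e^{uz-u^2/2}-1\big).
\]
Then $g_\lambda(\xi_1)$ has mean zero and variance $\omega(\lambda)$. The function $x\mapsto\E g_\lambda(x+\xi_1)=a(\lambda)(e^{ux}-1)$ is convex, with value $u-\lambda$ and slope one at $x=u$. Hence
\begin{equation}\label{eq:tangent}
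\E g_\lambda(x+\xi_1)\ge\max\{x-\lambda,\,-a(\lambda)\}\qquad(x\in\mathbb R).
\end{equation}

For a level $B\ge\tau^2$ write
\[
\ell=\ell(B),\qquad R=\sqrt{KB},\qquad \kappa=\sqrt{K/B},\qquad y_j=\kappa v_j .
\]
By Lemma~\ref{lem:tail}, $\ell\,\Omega(\kappa)\le16R^2$. So $K^*\le49K$, and a minimizer $\alpha$ in \eqref{eq:Kstar} satisfies $\alpha\le7\kappa$. Lemma~\ref{lem:tail} and Assumption~\ref{ass:many} also give, for each fixed $\gamma>0$ and uniformly in $B$,
\begin{equation}\label{eq:small}
\ell\sum_jv_j^2e^{-\gamma y_j^2}\le\Big(\frac{12}\gamma+o(1)\Big)R^2,\qquad
\sum_jv_j^2e^{-\gamma y_j^2}=o(R^2).
\end{equation}
Note that $K\to\infty$, so $B=o(R^2)$.

Fix a small $\delta\in(0,1/10)$. By \eqref{eq:small}, we can choose $\eps\in(0,1)$ small and then $M\ge1$ large so that $\omega(7\eps)\ge1/(1+\delta)$ and, eventually,
\begin{equation}\label{eq:choice}
\ell\sum_{y_j>1/\eps}v_j^2e^{-\delta^2y_j^2/8}\le\frac{\delta^4R^2}4,\qquad
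\ell\sum_jv_j^2e^{-M^2y_j^2/8}\le\frac{\delta^4R^2}4 .
\end{equation}
For the first inequality, take out the factor $e^{-\delta^2/(16\eps^2)}$ before applying \eqref{eq:small}. Below, $C$ denotes constants that depend only on $\delta$, while $O(\delta)$ hides an absolute constant.

\begin{proof}[Proof of Theorem~\ref{thm:exact}, upper bound]
All levels used will satisfy $B\le C(\tau^2+W)$. For these, $\ell=O(K_0)=o(K)$ uniformly.

\emph{Step 1: an estimator for each level.} Let $F(z)=\sum_jv_j\eta_{My_j}(z_j)$. Apply Lemma~\ref{lem:soft}(b) with $\lambda_j=My_j/2$ and $t=4\ell/(\delta^2R)$, which is $o(\kappa)$. With \eqref{eq:choice}, this gives
\begin{equation}\label{eq:Ftail}
\Prob\big(|F(\xi)|>\delta^2R\big)\le2e^{-2\ell}.
\end{equation}
Taking instead $t$ to be any fixed multiple of $1/R$ and using \eqref{eq:small}, we see that every moment of $F(\xi)/R$ tends to zero, uniformly in the level.

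\emph{Step 2: a test for each level.} Let $c_j(x)=\E\psi_{My_j}(x+\xi_1)$. The bias of $F(Z)$ is $-H$, where $H=\sum_jv_jc_j(\theta_j)$. Let $\alpha$ be a minimizer in \eqref{eq:Kstar} at this level, and put $\lambda_j=(\alpha+\delta\kappa)v_j$. Define $G(z)=\sum_jv_j\varphi_j(z_j)$, where
\[
\varphi_j(z)=\begin{cases}
\psi_{My_j}(z),&y_j<\eps,\\
g_{\lambda_j}(z\wedge z_0)-\E g_{\lambda_j}(\xi_1\wedge z_0),&\eps\le y_j\le1/\eps,\\
\psi_{My_j}(z)-\psi_{\delta y_j}(z),&y_j>1/\eps .
\end{cases}
\]
We claim that, after enlarging $M$ and then choosing $z_0$ large,
\begin{equation}\label{eq:phi}
\E\varphi_j(\xi_1)=0,\qquad|\varphi_j|\le Cy_j,\qquad
\E\varphi_j(x+\xi_1)\ge c_j(x)-(\alpha+2\delta\kappa)v_j\quad(x\in\mathbb R).
\end{equation}
Only the last property in the middle group needs proof. There $\lambda_j\in[\delta\eps,8/\eps]$, so $a(\lambda_j)\le C_1$ for a constant $C_1$ that does not depend on $M$. The function $c_j$ is increasing, is at most $x$ for $x\ge0$, and tends to $x$ uniformly on $[-C_1,0]$ as $M\to\infty$. For large $M$ we thus have $c_j(x)\le\max\{x,-C_1\}+\delta\eps/2$. For large $z_0$, truncation lowers the mean in \eqref{eq:tangent} by at most $\delta\eps/2$ on $x\le M/\eps$, and recentering only raises it. Since $\delta\eps\le\delta\kappa v_j$, the claim holds for $x\le M/\eps$. For larger $x$, monotonicity makes the mean at least $M/\eps-\lambda_j-\delta\eps/2$, while $c_j(x)\le M/\eps$. This proves \eqref{eq:phi}.

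In the first two groups, $\operatorname{Var}\varphi_j(\xi_1)\le(1+\delta)\omega(\alpha v_j)$. In the first this follows from the choice of $\eps$, and in the second from the fact that truncation reduces variance. The corresponding summands of $G$ are bounded by $C/\kappa=CR/K$. By Bernstein's inequality, their sum at $\xi$ exceeds $(1+\delta)\sqrt{2\ell\,\Omega(\alpha)}+CR\ell/K$ with probability at most $e^{-(1+\delta)\ell}$. In the third group, $\varphi_j$ is odd and $|\varphi_j|\le|\eta_{\delta y_j}|$, so the proof of \eqref{eq:Ftail} applies, using the first part of \eqref{eq:choice}. Eventually, then,
\begin{equation}\label{eq:Gtail}
\Prob\Big(G(\xi)>(1+\delta)\sqrt{2\ell\,\Omega(\alpha)}+2\delta R\Big)\le3e^{-(1+\delta)\ell}.
\end{equation}

If $\|v_{S(\theta)}\|^2\le B$, then $F(Z)$ and $G(\pm Z)$ have variance $o(R^2)$. Indeed, the coordinates in $S(\theta)$ contribute at most $CB$, because each function involved is $1$-Lipschitz or bounded by $C$. The other coordinates contribute at most $C\sum_jv_j^2e^{-\delta^2y_j^2/2}$, which is $o(R^2)$ by \eqref{eq:small}.

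\emph{Step 3: combining the levels.} In this step let $B_l=(1+\delta)^l\tau^2$, and index the objects of Steps 1 and 2 by $l$. Let $n$ be the first level with $B_n\ge\tau^2+W$. Call a level $l\le n$ \emph{rejected} if
\[
\max_\pm G_l(\pm Z)>(1+\delta)\sqrt{2\ell_l\,\Omega(\alpha_l)}+3\delta R_l,
\]
or if $l\ge1$ and $|F_l(Z)-F_{l-1}(Z)|>3\delta^2R_l$. Let $\hat l$ be the largest rejected level, or zero if there is none. Define
\[
\hat L=\frac1Q\sum_{m=1}^QF_{\hat l+m}(Z),\qquad\hat\mu=U-\hat L,
\]
where the constant $Q$ is chosen below. This estimator has the form \eqref{eq:wals}.

Let $i$ be the first level with $B_i\ge\tau^2+\|v_{S(\theta)}\|^2$. By Lemma~\ref{lem:soft}(a) and \eqref{eq:phi},
\begin{equation}\label{eq:robust}
|F_l(Z)-L-F_l(\xi)|\le2M\kappa_lB_i,\qquad|G_l(\pm Z)-G_l(\pm\xi)|\le C\kappa_lB_i .
\end{equation}
Here $\kappa_lB_i=R_i\sqrt{B_i/B_l}$. So there is a constant $l_0\ge1$ such that both bounds are at most $\delta^2R_i/2$ whenever $l\ge i+l_0-1$. By \eqref{eq:Ftail} and \eqref{eq:Gtail}, a level $l\ge i+l_0$ is then rejected with probability at most $Ce^{-(1+\delta)\ell_l}$. Take $Q\ge2Ml_0/\delta$.

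On the event $\hat l\ge i+l_0$, we have $|\hat L-L|\le\delta R_i+\max_m|F_{\hat l+m}(\xi)|$. H\"older's inequality and the moment bounds of Step 1 give
\[
\E\Big[\max_mF_{\hat l+m}(\xi)^2;\ \hat l\ge i+l_0\Big]\le o(1)\sum_{l\ge0}R_l^2e^{-(1+\delta/2)\ell_l}=o(K\tau^2).
\]

On the event $\hat l<i+l_0$, put $\Delta=\max_{i\le l\le i+l_0+Q}|F_l(\xi)|$, so that $\E\Delta^2=o(R_i^2)$. The indices $l=\hat l+m$ are of three kinds.
\begin{itemize}
\item If $l\ge i+l_0$, then $|F_l(Z)-L|\le\Delta+\delta R_i$.
\item At most $l_0$ indices have $i<l<i+l_0$. For these, $|F_l(Z)-L|\le\Delta+2MR_i$ by \eqref{eq:robust}.
\item If $l\le i$, none of the levels $l,\dots,i$ is rejected. Hence $|F_l(Z)-F_i(Z)|\le3\delta^2\sum_{l'\le i}R_{l'}\le9\delta R_i$.
\end{itemize}
On this event, therefore,
\[
|\hat L-L|\le|F_i(Z)-L|\,1\{i\text{ is not rejected}\}+\Delta+10\delta R_i .
\]
We have $|H_i|\le MR_i$ and $\operatorname{Var}F_i(Z)=o(R_i^2)$. Since each $c_j$ is odd, \eqref{eq:phi} gives
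\[
\max_\pm\E G_i(\pm Z)\ge|H_i|-\alpha_iB_i-2\delta R_i .
\]
If $|H_i|>(1+\delta)\sqrt{K^*B_i}+6\delta R_i$, this mean exceeds the rejection threshold by at least $\delta R_i$. By Chebyshev's inequality, level $i$ is then rejected with probability $1-o(1)$. In either case we conclude that, uniformly in $\theta$,
\[
\big(\E(\hat L-L)^2\big)^{1/2}\le\sqrt{K^*B_i}+\big(O(\delta)+o(1)\big)R_i .
\]
Since $B_i\le(1+\delta)(\tau^2+\|v_{S(\theta)}\|^2)$, it follows that $\sqrt\RI\le\sqrt{K^*}+(O(\delta)+o(1))\sqrt K$. Now $\delta$ is arbitrary, and $\RI\ge cK$ by Theorem~\ref{thm:order}. Hence $\RI\le(1+o(1))K^*$, and $K^*\ge cK/2$ eventually.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}, lower bound]
Choose $B$ at which the expression under the supremum in \eqref{eq:Kstar} is at least $(1-\delta)^2K^*$. Taking $\alpha=\sqrt{K_0/B}$ and using Lemma~\ref{lem:tail} bounds this expression by $K_0(1+\sqrt{6\ell})^2$. If $B\ge\tau^2+W$, taking $\alpha=0$ bounds it by $4K_0$. Since $K^*/K_0\to\infty$, we conclude that $\ell\to\infty$ and, eventually, $\ell\le2K_0=o(K)$.

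Let $J=\{j:y_j\le1/\eps\}$, and let $\Omega_J$ be the part of $\Omega$ indexed by $J$. Let $\alpha$ minimize
\[
f(\alpha)=\alpha B+\sqrt{2\ell\,\Omega_J(\alpha)}\qquad\text{over }\alpha\ge\delta\kappa .
\]
By \eqref{eq:choice}, $f(\alpha)\ge\sqrt{K^*B}-O(\delta)R$. In particular $J$ is nonempty when $\delta$ is small. Also $\alpha B\le f(\kappa)\le7R$. For $j\in J$ put
\[
\lambda_j=\alpha v_j\le7/\eps,\qquad u_j=u(\lambda_j),\qquad
p_j=\sqrt{\frac{2\ell}{\Omega_J(\alpha)}}\;v_j\,a(\lambda_j).
\]
Then $f'(\alpha)=B-\sum_Jp_jv_j^2$. This is nonnegative, and it is zero unless $\alpha=\delta\kappa$. Direct substitution gives
\[
\sum_Jp_j^2(e^{u_j^2}-1)=2\ell,\qquad
\sum_Jp_jv_j(u_j-\lambda_j)=\sqrt{2\ell\,\Omega_J(\alpha)} .
\]
It follows that
\[
\bar L:=\sum_Jp_jv_ju_j\ge f(\alpha)-\delta R\ge\sqrt{K^*B}-O(\delta)R .
\]
By \eqref{eq:u}, $u_j/(u_j-\lambda_j)\le1+u_j^2\le C$. Thus $\sqrt{2\ell\,\Omega_J(\alpha)}\ge\bar L/C\ge R/C$. Also $v_ja(\lambda_j)\le v_j/u_j\le1/(\delta\kappa)$. Together these give $\max_jp_j\le C\ell/K\to0$.

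Take the $\theta_j$ independent, equal to $u_j$ with probability $(1-\delta)p_j$ for $j\in J$, and zero otherwise. Then $\E\|v_{S(\theta)}\|^2\le B$, $\E L=(1-\delta)\bar L$, and $\operatorname{Var}L\le CB=o(R^2)$. The mixture likelihood ratio is $\prod_J(1+Y_j)$, where
\[
Y_j=(1-\delta)p_j\big(e^{u_jZ_j-u_j^2/2}-1\big).
\]
Under $\beta=0$, these variables have mean zero, $\sum_J\E Y_j^2=2(1-\delta)^2\ell$, and $\E|Y_j|^3\le Cp_j\E Y_j^2$. For $x>-1$,
\[
(1+x)\log(1+x)\le x+\frac{x^2}2+|x|^3,\qquad(1+x)\log^2(1+x)\le x^2 .
\]
So under the mixture, the log likelihood ratio has mean at most $((1-\delta)^2+o(1))\ell$ and variance at most $2\ell$. It is therefore at most $(1-\delta)\ell$ with probability tending to one.

Let $\hat\mu$ have worst-case ratio $A$. We may assume $A\le49K$, since otherwise $A\ge K^*$ already. Under $\beta=0$, Markov's inequality gives
\[
\Prob(|\hat\mu|>\delta R)\le\frac{A\tau^2}{\delta^2R^2}\le Ce^{-\ell}.
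\]
Under the mixture, the same event thus has probability at most $Ce^{-\delta\ell}+o(1)=o(1)$. Since $\mu=-L$, the Bayes risk is at least $(1-o(1))(\sqrt{K^*B}-O(\delta)R)^2$. It is also at most $A(\tau^2+B)=(1+o(1))AB$. Because $K^*\ge cK/2$ and $\delta$ is arbitrary, $\RI\ge(1-o(1))K^*$.
\end{proof}

\end{document}
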